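# Least-Squares Tree Fitting within a Constant Factor via Average Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time algorithm that fits an ultrametric, or a tree metric, to arbitrary dissimilarities on $n$ points with $\ell^p$ error at most $O(p)$ times the optimum. In particular, least-squares tree fitting can be approximated within a constant factor. Constant factors were known for $p=1$ and $p=\infty$. For $1<p<\infty$, the best previous factor we know of is $O((\log n\log\log n)^{1/p})$. The algorithm widens each dissimilarity to an interval and then iterates average-linkage merges, which can be viewed as Wasserstein Transforms, on a family of graph metrics. Our main estimate shows that this iteration suppresses the chaining effect at all scales at once. The method uses no linear programming and gives a constant factor for every doubling loss.

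## 1 Introduction

Measured dissimilarities are almost never exactly tree-like, and a few wrong entries can ruin a tree built from them. Single linkage, for example, joins two large groups as soon as one chain of small entries connects them. A classical remedy is to seek the tree with the least total error. Given a table $D$, one minimizes $\|u-D\|_p$ over all ultrametrics $u$, or over all tree metrics. The least-squares case was proposed in 1967 [8, 16] and is NP-hard [12, 21].

Ailon and Charikar [3] approximated the optimum within a factor $O((\log n\log\log n)^{1/p})$ and asked whether a constant is possible. Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [10] obtained a constant for $p=1$. To our knowledge, the question has remained open for every $1<p<\infty$.

We answer it for every fixed $p$. For ultrametrics, our approximation factor is
$$C_p:=112\,p\,(15/2)^{1/p},$$
so $C_2<614$. For tree metrics it is $3C_p+7$ (Theorems 10 and 11).

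Our linkage step is related to the *Wasserstein Transform* (WT) of Jin, Mémoli, Smith and Wan [17]. It replaces each point by a probability measure on its neighborhood, replaces each distance by the transport distance between these measures, and iterates. Those authors observed experimentally that this weakens the chaining effect.

We prove a quantitative form of that observation for the finest-scale instance of WT, which coincides with average linkage. Applied directly to $D$, this instance has no constant approximation factor. We apply it instead to the shortest-path metrics of the threshold graphs of a repaired table. Each step changes the mean of a Lipschitz function by a bounded amount. As a result, a cluster can contain many far-apart pairs only if it contains at least as many pairs at intermediate distance. The repair has already paid for those pairs.

We do not obtain a factor independent of $p$. Combined with [3], our result gives $O(\log\log n/\log\log\log n)$ uniformly in $p$.

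**Related work.** For $p=\infty$, ultrametrics can be fitted exactly [13] and tree metrics within a factor $3$ [2]. Our reduction from trees to ultrametrics adapts the one in [2, 10]. The bounds in [15] depend on $n$ and on the number of distinct dissimilarities. For $p=1$, the algorithm of [10] was improved in [4], and both round a linear program. Constant factors for the number of modified entries appear in [9, 11, 19]. Our theorems cover these two objectives, but do not improve their best constants.

Yim and Gilbert [24] analyze an agglomerative method whose error at each level is bounded by the number of violated triangles. That number can be much larger than the optimal error. Theorem 8 is related to Gromov's tree approximation lemma [14] and to the scaling-distortion embeddings of [1]. Unlike those results, it allows the tolerance to vary arbitrarily from pair to pair.

Several ingredients are classical. Average linkage is due to Sokal and Michener [22]. Our repair step is the primal-dual covering method of [5, 20]. Covering short violated cycles before clustering is also used in correlation clustering [23]. The stopping-time argument follows John and Nirenberg [18], and the passage from tails to moments is a good-$\lambda$ argument [7].

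**Organization of the paper.** Section 2 fixes notation, and Section 3 describes the linkage that we use and its relation to WT. Section 4 states its properties. Section 5 contains the fitting algorithms and their guarantees, and Section 6 gives two examples. The longer proofs are collected in Section 7.

## 2 Preliminaries

### 2.1 Ultrametrics, tree metrics and losses

Let $X$ be a set of $n\ge2$ points. A *table* is a real function on the unordered pairs of distinct points of $X$. Unless stated otherwise, sums, counts and norms range over these pairs. We write $r_+=\max(r,0)$.

**Ultrametrics.** A table $u$ is an *ultrametric* if
$$u(x,z)\le\max(u(x,y),u(y,z))$$
for all distinct $x,y,z$. It is convenient to allow values of either sign. Our algorithm outputs only values that occur in its input, so a positive input gives an ultrametric in the usual sense. Ultrametrics are closed under pointwise maxima and under composition with nondecreasing functions.

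**Tree metrics.** A table $T$ is a *tree metric* if $X$ can be mapped to the vertices of a tree with nonnegative edge lengths so that $T$ is the path distance [6].

**Definition 1 (Loss).** A *loss* is a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. For $K\ge1$, it is *$K$-doubling* if $\Phi(2r)\le K\Phi(r)$ for all $r$.

Examples of doubling losses are $r^p$ for $p>0$, the indicator of $r>0$, and the Huber and Tukey losses. Every $K$-doubling loss satisfies
$$\Phi(r+s)\le K\big(\Phi(r)+\Phi(s)\big).\tag{1}$$

### 2.2 Optimal transport

Let $d$ be a pseudometric on $X$, and let $\alpha,\beta$ be probability measures on $X$. Their Wasserstein distance is
$$W_d(\alpha,\beta)=\min_\pi\sum_{x,y\in X}d(x,y)\,\pi(x,y),$$
where $\pi$ ranges over their couplings. For every $1$-Lipschitz function $g$, integrating $g(x)-g(y)$ against a coupling gives
$$\Big|\int g\,d\alpha-\int g\,d\beta\Big|\le W_d(\alpha,\beta).\tag{2}$$

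Write $m_A$ for the uniform measure on a nonempty set $A\subseteq X$, and $\bar d(A,B)$ for the average of $d$ over $A\times B$. The product coupling shows that $W_d(m_A,m_B)\le\bar d(A,B)$.

**Definition 2 (Wasserstein Transform [17]).** Let $m$ assign a probability measure $m(x)$ on $X$ to each $x\in X$. The WT of $d$ is the pseudometric
$$(x,y)\mapsto W_d(m(x),m(y)).$$
When $m(x)$ is uniform on the closed $\varepsilon$-ball about $x$, the assignment $m$ is called *local truncation*.

## 3 Framework: brackets and WT linkage

### 3.1 The transform attached to a merge

Let $\Pi$ be a partition of $X$, whose parts we call *clusters*. Set $d^\Pi(x,y)=0$ when $x,y$ lie in the same cluster. Set $d^\Pi(x,y)=\bar d(A,B)$ when they lie in distinct clusters $A,B$. Averaging the triangle inequality shows that $d^\Pi$ is a pseudometric.

**Proposition 3.** *Let $\Pi'$ arise from $\Pi$ by merging two clusters. Let $m(x)$ be uniform on the cluster of $\Pi'$ containing $x$. Then the WT of $d^\Pi$ is $d^{\Pi'}$.*

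*Proof.* Points in the same cluster of $\Pi'$ receive the same measure. Now let $A,B$ be distinct clusters of $\Pi'$. At least one of them, say $B$, belongs to $\Pi$, so $d^\Pi(x,\cdot)$ is constant on $B$ for each $x$. Hence every coupling of $m_A$ and $m_B$ has the same cost, namely $\bar d(A,B)$. ∎

*Remark (The finest scale).* Suppose the merged clusters are the unique closest pair, at distance $\varepsilon$. Then $m$ is exactly the local truncation of $d^\Pi$ at radius $\varepsilon$. Thus, in the absence of ties, iterating local truncation at the smallest positive distance is average linkage.

### 3.2 Brackets and hop metrics

**Definition 4 (Bracket).** A *bracket* is a pair of tables $D^-\le D^+$ such that
$$D^-(f)\le\max_{1\le i\le k}D^+(e_i)\tag{3}$$
whenever $e_1,\dots,e_k$ is a path with $k\le14$ edges joining the two points of $f$. Its *width* is $w=D^+-D^-$. It *encloses* $D$ if $D^-\le D\le D^+$.

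A bracket imposes no condition on longer paths, so chaining remains possible.

**Definition 5 (Hop metrics).** For $t\in\mathbb R$, let $G_t$ be the graph on $X$ whose edges are the pairs with $D^+\le t$. Set
$$h_t=\min(\operatorname{dist}_{G_t},15).$$
At level $t$, a pair is *close* if $h_t=1$, *ambiguous* if $2\le h_t\le14$, and *far* if $h_t=15$.

Each $h_t$ is a metric, and $h_t$ is nonincreasing in $t$. By (3), a pair that is not far has $D^-\le t$. Therefore
$$
\begin{aligned}
D^+\le t&\iff\text{close},\\
D^->t&\implies\text{far},\\
\text{ambiguous}&\implies D^-\le t<D^+.
\end{aligned}\tag{4}
$$

### 3.3 WT linkage

**Definition 6 (WT linkage).** Start with the partition $\Pi$ into singletons, and run through the values $t$ of $D^+$ in increasing order. At level $t$, repeat the following while two distinct clusters satisfy $\bar h_t(A,B)\le2$.

1. Choose a closest such pair $A,B$.
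2. Set $u(x,y)=t$ for all $x\in A$ and $y\in B$.
3. Merge $A$ and $B$, and update each pseudometric $h_s^\Pi$ by the WT of Proposition 3.

We call $A\times B$ a *block of level $t$*, and $u$ the *WT linkage* of the bracket.

At the last level all pairs are close, so only one cluster remains. Every pair therefore belongs to exactly one block. Since the merge levels are nondecreasing, $u$ is an ultrametric.

## 4 Interpretation and theoretical properties

### 4.1 Control of the chaining effect

At a given level, a hierarchical clustering can err by joining far pairs or by separating close pairs. For WT linkage, both errors are controlled by the ambiguous pairs of the same block.

**Theorem 7 (No chaining).** *Let $A\times B$ be a block of level $t$, and classify its pairs at a level $\tau\in\mathbb R$.*

1. *If $\tau\ge t$, it contains at most as many far pairs as ambiguous pairs.*
2. *If $\tau<t$, it contains at most $25$ times as many close pairs as ambiguous pairs.*

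A count over all of $X$ would suffice for $p=1$. For $p>1$, an error at level $\tau$ must be weighted by $|t-\tau|^{p-1}$, which depends on the block. This is why we need the estimate inside each block.

### 4.2 Stability theorem

**Theorem 8 (Stability of WT linkage).** *Let $u$ be the WT linkage of a bracket of width $w$ that encloses $D$.*

1. *For every $p\in[1,\infty)$,*
$$\|u-D\|_p\le28\,p\,\|w\|_p.$$
2. *For every $K$-doubling loss $\Phi$,*
$$\sum\Phi(|u-D|)\le C(K)\sum\Phi(w),$$
*where $C(K)$ depends only on $K$.*

Thus consistency along short paths forces closeness to a global ultrametric, with no loss depending on $n$. The linear dependence on $p$ in this theorem is optimal; see Example 1.

## 5 Algorithms and approximation guarantees

### 5.1 Computing a narrow bracket

Let $\Lambda$ be the set of values of $D$. Each pair has two accounts, $b^+$ and $b^-$, which pay for moving its two endpoints.

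**Algorithm 1 (Bracketing).**

*Input:* a table $D$ and a loss $\Phi$.

*Initialization:* $D^-=D^+=D$ and $b^-=b^+=0$.

*While* some pair $f$ and some path $e_1,\dots,e_k$ with $k\le14$ violate (3):

1. Set $t=\max_iD^+(e_i)$, and let $t'$ be the next larger element of $\Lambda$.
2. Give the account $b^-(f)$ the *price* $\Phi(D(f)-t)$. Give each account $b^+(e_i)$ the price $\Phi(t'-D(e_i))$.
3. Add to all these $k+1$ accounts the least $\Delta\ge0$ for which some account is at least its price.
4. Choose one such account. If it is $b^-(f)$, set $D^-(f)=t$. If it is $b^+(e_i)$, set $D^+(e_i)=t'$.

*Output:* $(D^-,D^+)$.

**Proposition 9.** *Algorithm 1 stops after at most $\binom n2^2$ rounds and returns a $\Lambda$-valued bracket enclosing $D$. For every ultrametric $v$,*
$$\sum\big(\Phi(D^+-D)+\Phi(D-D^-)\big)\le15\sum\Phi(2|v-D|).$$

### 5.2 Fitting ultrametrics and tree metrics

**Algorithm 2 (Ultrametric fitting).** Run Algorithm 1 and return the WT linkage $u$ of the resulting bracket.

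**Theorem 10 (Fitting ultrametrics).** *Let $D$ be any table and $v$ any ultrametric.*

1. *For $p\in[1,\infty)$ and $\Phi(r)=r^p$, Algorithm 2 satisfies*
$$\|u-D\|_p\le C_p\|v-D\|_p.$$
2. *For a $K$-doubling loss $\Phi$, it satisfies*
$$\sum\Phi(|u-D|)\le15K^2C(K)\sum\Phi(|v-D|).$$

*Proof.* Write $w=(D^+-D)+(D-D^-)$. For $\Phi(r)=r^p$, convexity and Proposition 9 give
$$\|w\|_p^p\le2^{p-1}\cdot15\cdot2^p\,\|v-D\|_p^p.$$
Hence $\|w\|_p\le4(15/2)^{1/p}\|v-D\|_p$.

For a $K$-doubling loss, (1) and Proposition 9 give
$$\sum\Phi(w)\le15K^2\sum\Phi(|v-D|).$$
Both claims now follow from Theorem 8. ∎

**Algorithm 3 (Tree fitting).** Given $D\ge0$, do the following for each root $o\in X$.

1. Set $r(o)=0$ and $r(x)=D(o,x)$ for $x\ne o$.
2. Apply Algorithm 2 to the table $D_o(x,y)=D(x,y)-r(x)-r(y)$, obtaining $u_o$.
3. Set $u_o'(x,y)=\min\big(0,\max(u_o(x,y),-2r(x),-2r(y))\big)$.
4. Set $T_o(x,y)=u_o'(x,y)+r(x)+r(y)$.

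Return the table $T$ among the $T_o$ that minimizes $\sum\Phi(|T_o-D|)$.

**Theorem 11 (Fitting tree metrics).** *Algorithm 3 returns a tree metric. For $p\in[1,\infty)$, $\Phi(r)=r^p$ and every tree metric $S$,*
$$\|T-D\|_p\le(3C_p+7)\|S-D\|_p.$$
*For a $K$-doubling loss, its cost is within a factor of the optimum that depends only on $K$.*

**Corollary 12.** *Uniformly in $p\in[1,\infty)$, both $\ell^p$ fitting problems can be approximated within $O(\log\log n/\log\log\log n)$.*

*Proof.* Put $\lambda=\log\log n$, with $n$ large. For $p\le4\lambda/\log\lambda$, use Theorem 10. For larger $p$, the ultrametric algorithm of [3] has factor
$$O\big((\log n\log\log n)^{1/p}\big)=O(e^{2\lambda/p})=O(\sqrt\lambda).$$
The proof of Theorem 11 applies to any ultrametric fitting algorithm. Its input $D_o$ can be made positive by adding a constant. ∎

### 5.3 Complexity analysis

We count arithmetic operations, comparisons and evaluations of $\Phi$. A violation of (3) can be found with a bounded number of $(\min,\max)$ matrix products, in time $O(n^3)$. Algorithm 1 therefore takes time $O(n^7)$.

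There are $O(n^2)$ distinct hop metrics. Computing them and performing all merges takes time $O(n^5)$. Hence Algorithms 2 and 3 take time $O(n^7)$ and $O(n^8)$, respectively. For a fixed integer $p$ and rational input, all numbers involved have polynomial bit length. We have optimized neither the running times nor the constants.

## 6 Examples

**Example 1 (Chaining survives bracketing).** Let $X=\{1,\dots,n\}$ and set
$$D^+(x,y)=D(x,y)=\log|x-y|,\qquad D^-=D-\log14.$$
This is a bracket, because a path of at most $14$ edges from $x$ to $y$ has a step of size at least $|x-y|/14$. Its width satisfies $\|w\|_p\le n^{2/p}\log14$.

Single linkage on $D^+$ returns the zero table, with error of order $n^{2/p}\log n$. By Theorem 8, WT linkage has error $O(p\,n^{2/p})$.

Every ultrametric $v$ satisfies $v(1,n)\le\max_xv(x,x+1)$. Consequently $\|v-D\|_p\ge\frac12\log(n-1)$. For $n=\lceil e^p\rceil+1$, this is at least $p/2$, whereas $\|w\|_p\le e^4\log14$. So the order $p$ in Theorem 8 cannot be improved by any choice of ultrametric.

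**Example 2 (The tree must depend on $p$).** Let $X=\{x,y\}\cup Z$ with $|Z|=m$, and let $H\ge1$. Set $D(x,y)=0$ and $D(y,z)=H+1$ for $z\in Z$. Let all other entries equal $H$.

Raising $D(x,y)$ to $H+1$ gives an ultrametric with error $H+1$. Lowering every $D(y,z)$ to $H$ gives one with $\ell^p$ error $m^{1/p}$.

Conversely, let $v$ be an ultrametric with $v(x,y)<H/2$. For each $z$, the values $v(x,z)$ and $v(y,z)$ are either equal or both below $H/2$. In either case one of them has error at least $1/2$. Hence $\|v-D\|_p\ge m^{1/p}/2$.

Taking $H=1$ shows that average linkage on $D$ itself loses a factor of at least $m^{1/p}/4$. Next, for $p<q$, take $H=m^{(1/p+1/q)/2}$. Every ultrametric then loses a factor of at least $m^{(1/p-1/q)/2}/4$ in one of the two norms. In our method, the dependence on $p$ enters only through Algorithm 1.

## 7 Relegated proofs

### Proof of Theorem 7

Fix $\tau$ and write $h=h_\tau$. Call a set *admissible* if it is a singleton or was created by a merge at a level at most $\tau$. If an admissible set was created from $A'$ and $A''$, monotonicity of the hop metrics gives
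$$W_h(m_{A'},m_{A''})\le\bar h(A',A'')\le2.\tag{5}$$

A *rectangle* is a product $R=A\times B$ of disjoint admissible sets. Put $\mu(R)=\bar h(A,B)$.

If $|A|>1$, the *children* of $R$ are $A'\times B$ and $A''\times B$, where $A$ was created from $A'$ and $A''$. If $|A|=1<|B|$, split $B$ in the same way. Repeated splitting produces a binary tree of rectangles, whose leaves are the single pairs in $R$. We count $R$ among its own descendants.

**Lemma 13.** *Let $R$ be a rectangle.*

1. *Every child $R'$ of $R$ satisfies $|\mu(R')-\mu(R)|\le2$.*
2. *The averages over $R$ of $(h-\mu(R))_+$ and of $(\mu(R)-h)_+$ are both at most $2$.*

*Proof.* For the first claim, suppose that $A$ is split; the other case is symmetric. The function $x\mapsto\bar h(\{x\},B)$ is $1$-Lipschitz. By (2) and (5), the means of the two children differ by at most $2$. The mean of $R$ lies between them.

For the second claim, note that the off-diagonal part of $A\times A$ is partitioned by the blocks formed inside $A$ and their transposes. Thus (5) gives $\bar h(A,A)\le2$, and likewise $\bar h(B,B)\le2$. For independent uniform pairs $(x,y),(x',y')\in R$,
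$$
\begin{aligned}
\mathbb E\,|h(x,y)-\mu(R)|&\le\mathbb E\,|h(x,y)-h(x',y')|\\
&\le\mathbb E\,h(x,x')+\mathbb E\,h(y,y')\le4.
\end{aligned}
$$
Since $h-\mu(R)$ has mean zero, its positive and negative parts have equal means. Each is therefore at most $2$. ∎

Let $\operatorname{cl}(R)$, $\operatorname{amb}(R)$ and $\operatorname{far}(R)$ count the close, ambiguous and far pairs of $R$ at level $\tau$.

**Lemma 14.** *Let $R$ be a rectangle.*

1. *If $\mu(R)\le9$, then $\operatorname{far}(R)\le\operatorname{amb}(R)$.*
2. *If $\mu(R)>2$, then $\operatorname{cl}(R)\le25\operatorname{amb}(R)$.*

*Proof.* Call a rectangle $Q$ *balanced* if $7<\mu(Q)\le9$. On its close pairs $\mu(Q)-h\ge6$, and on its far pairs $h-\mu(Q)\ge6$. By Lemma 13(2) and Markov's inequality, each of these two classes occupies at most a third of $Q$. Hence
$$\max\big(\operatorname{cl}(Q),\operatorname{far}(Q)\big)\le\operatorname{amb}(Q)\quad\text{for balanced }Q.\tag{6}$$

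Suppose $\mu(R)\le9$. Consider the descendants of $R$ that are maximal subject to $\mu>7$. They are disjoint. They cover all far pairs, because a far leaf has mean $15$. Each is either $R$ itself or has a parent of mean at most $7$, so each is balanced by Lemma 13(1). Summing (6) proves the first claim.

Suppose $\mu(R)>7$. The descendants that are maximal subject to $\mu\le9$ are disjoint and cover all close pairs. Each is either $R$ itself or has a parent of mean greater than $9$, so each is balanced. Summing (6) gives $\operatorname{cl}(R)\le\operatorname{amb}(R)$.

Finally, suppose $2<\mu(R)\le7$. By the first claim,
$$
\begin{aligned}
0<\sum_R(h-2)&\le-\operatorname{cl}(R)+12\operatorname{amb}(R)+13\operatorname{far}(R)\\
&\le-\operatorname{cl}(R)+25\operatorname{amb}(R).
\end{aligned}
$$
This completes the second claim. ∎

Now let $A\times B$ be a block of level $t$. If $\tau\ge t$, it is a rectangle with mean at most $2$, and Lemma 14(1) applies.

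If $\tau<t$, let $\Pi$ be the partition reached after all levels at most $\tau$ have been processed. Its clusters are admissible, and any two of them have average $h$-distance greater than $2$. Indeed, $h$ is the hop metric of the last processed level, at which no further merge was possible. If no level has been processed, then $h=15$ on all pairs.

Both $A$ and $B$ are unions of clusters of $\Pi$. Hence $A\times B$ is a disjoint union of rectangles with mean greater than $2$. Summing Lemma 14(2) over them finishes the proof. ∎

### Proof of Theorem 8

Define four tables:
$$
\begin{aligned}
a&=(u-D^-)_+,& a'&=(u-D^+)_+,\\
c&=(D^+-u)_+,& c'&=(D^--u)_+.
\end{aligned}
$$
They satisfy
$$a\le a'+w,\qquad c\le c'+w,\qquad|u-D|\le\max(a,c).\tag{7}$$

**Lemma 15.** *For every $y\ge0$,*
$$\#\{a'>y\}\le\tfrac{25}{26}\,\#\{a>y\},\qquad\#\{c'>y\}\le\tfrac12\,\#\{c>y\}.$$

*Proof.* It suffices to count within one block. There $u$ is a constant $t$.

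For $\tau<t$, Theorem 7(2) and (4) give
$$\#\{D^+\le\tau\}\le25\big(\#\{D^-\le\tau\}-\#\{D^+\le\tau\}\big).$$
Rearranging and letting $\tau$ increase to $t-y$ gives the first inequality.

For $\tau=t+y$, Theorem 7(1) and (4) give
$$\#\{D^->\tau\}\le\#\{D^+>\tau\}-\#\{D^->\tau\}.$$
This is the second inequality. ∎

**The $\ell^p$ bound.** Put $\theta=25/26$. Integrating Lemma 15 against $p\,y^{p-1}dy$ gives $\|a'\|_p\le\theta^{1/p}\|a\|_p$. By (7),
$$\|a\|_p\le\theta^{1/p}\|a\|_p+\|w\|_p.$$
Concavity gives $1-\theta^{1/p}\ge(1-\theta)/p$, so $\|a\|_p\le26p\|w\|_p$.

The same argument with $1/2$ in place of $\theta$ gives $\|c\|_p\le2p\|w\|_p$. The first claim follows from (7).

**Doubling losses.** Keep $\theta=25/26$. By (7) and Lemma 15, for all $y,s\ge0$,
$$\#\{a>y+s\}\le\theta\,\#\{a>y\}+\#\{w>s\}.$$
Choose an integer $k$ with $K\theta^k\le1/2$. Iterating $k$ times with $s=y/k$ gives
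$$\#\{a/2>y\}\le\theta^k\,\#\{a>y\}+26\,\#\{kw>y\}.$$

On any finite subset of $[0,\infty)$, the loss $\Phi$ is a nonnegative linear combination of indicators of intervals $(y,\infty)$ with $y\ge0$. Therefore
$$\sum\Phi(a)\le K\sum\Phi(a/2)\le\tfrac12\sum\Phi(a)+26K\sum\Phi(kw).$$
The same estimate holds for $c$, since $1/2\le\theta$. By (7) and doubling, the second claim holds with
$$C(K)=104\,K^{1+\lceil\log_2k\rceil}.\qquad∎$$

### Proof of Proposition 9

Throughout the algorithm, $D^\pm$ are $\Lambda$-valued and satisfy
$$D^-\le D\le D^+,\qquad\Phi(D^+-D)\le b^+,\qquad\Phi(D-D^-)\le b^-.\tag{8}$$
A violation has $t<D^-(f)$, so the successor $t'$ exists and all prices are defined. Each round strictly widens one interval within $\Lambda$. Each of the $\binom n2$ intervals can be widened at most $|\Lambda|-1$ times. This bounds the number of rounds, and the output is a bracket by the stopping rule.

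Given an ultrametric $v$, round its values to the nearest element of $\Lambda$, breaking ties downward. Rounding is nondecreasing, so the result $\tilde v$ is an ultrametric. Since $D$ is $\Lambda$-valued,
$$|\tilde v-D|\le2|v-D|.$$

Define
$$\beta^+=\Phi((\tilde v-D)_+),\qquad\beta^-=\Phi((D-\tilde v)_+),$$
and consider the potential
$$P=\sum\big(\min(b^+,\beta^+)+\min(b^-,\beta^-)\big).$$
It starts at zero, never decreases, and is at most $\sum\Phi(|\tilde v-D|)$.

Consider a round with $\Delta>0$. After the increment, each of its $k+1$ accounts is at most its price. There are two cases.

- If $\tilde v(f)\le t$, then $\beta^-(f)$ is at least the price of $b^-(f)$.
- Otherwise $\tilde v(f)\ge t'$. The ultrametric inequality along the path gives an $i$ with $\tilde v(e_i)\ge t'$. Then $\beta^+(e_i)$ is at least the price of $b^+(e_i)$.

In both cases, one term of $P$ increases by the full amount $\Delta$. The sum of all accounts increases by at most $15\Delta$. At termination, therefore,
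$$\sum(b^++b^-)\le15P\le15\sum\Phi(2|v-D|).$$
Together with (8), this proves the proposition. ∎

### Proof of Theorem 11

**The output is a tree metric.** The table $\max(-2r(x),-2r(y))$ is an ultrametric. Hence so is $u_o'$. Thus $g=-u_o'/2$ satisfies
$$0\le g(x,y)\le\min(r(x),r(y)),\qquad g(x,z)\ge\min(g(x,y),g(y,z)).$$

Take a segment $[0,r(x)]$ for each $x$. Identify the segments of $x$ and $y$ along their initial parts $[0,g(x,y)]$. The second inequality makes these identifications transitive, and the quotient is a rooted tree. The endpoints of the segments of $x$ and $y$ are at distance
$$r(x)+r(y)-2g(x,y)=T_o(x,y).$$

**The error for one root.** Let $S$ be a tree metric and put $E=|S-D|$. Extend $S$ and $E$ by zero on the diagonal. Define
$$
\begin{aligned}
v_o(x,y)&=S(x,y)-S(o,x)-S(o,y),\\
F_o(x,y)&=E(o,x)+E(o,y).
\end{aligned}
$$
The number $-v_o(x,y)/2$ is the length of the common part of the paths from $o$ to $x$ and to $y$. Hence $v_o$ is an ultrametric, and
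$$|v_o-D_o|\le E+F_o.\tag{9}$$
Also $-2\min(S(o,x),S(o,y))\le v_o(x,y)\le0$. So $v_o(x,y)$ lies within $2F_o(x,y)$ of the interval
$$I=[-2\min(r(x),r(y)),\,0].$$
By (9), $D_o(x,y)$ lies within $(E+3F_o)(x,y)$ of $I$.

The value $u_o'(x,y)$ is the nearest point of $I$ to $u_o(x,y)$, and this projection is $1$-Lipschitz. Consequently
$$|T_o-D|=|u_o'-D_o|\le|u_o-D_o|+E+3F_o.\tag{10}$$

**Choosing the root.** By convexity,
$$\sum_{o\in X}\|F_o\|_p^p\le2^{p-1}(n-1)\sum_{o\in X}\sum_{x\in X}E(o,x)^p=2^p(n-1)\|E\|_p^p.$$
Some root therefore has $\|F_o\|_p\le2\|E\|_p$. For this root, Theorem 10 and (9) give
$$\|u_o-D_o\|_p\le3C_p\|E\|_p.$$
Then (10) gives $\|T_o-D\|_p\le(3C_p+7)\|E\|_p$.

For a $K$-doubling loss, the same averaging with (1) gives a root with
$$\sum\Phi(F_o)\le2K\sum\Phi(E).$$
By Theorem 10, (9) and (1), the sum $\sum\Phi(|u_o-D_o|)$ is then at most a constant depending on $K$ times $\sum\Phi(E)$. Applying (1) a bounded number of times to (10) completes the proof. ∎
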